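\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nk}{\nabla_{\!\kappa}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Proj}{\mathrm{Proj}}

\begin{document}

\title{An ergodic BSDE approach to the exact long-run regret of robust investment strategies in stochastic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
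\maketitle

\begin{abstract}
We ask how far an investor facing drift uncertainty must fall behind one who is told the scenario in advance. Performance is the long-run growth rate of expected power utility with exponent $\delta\in(0,1)$. The factor is dissipative and nondegenerate, the market price of risk is bounded and Lipschitz, portfolio constraints are convex, and the scenario is any adapted process in a compact convex set. We determine the exact trade-off between the growth rates of the two investors, both when the first observes the scenario as it unfolds and when she does not. In each case it is given by a one-parameter family of ergodic BSDEs, and a single strategy attains the whole frontier. If the scenario is observed and the portfolio set is unbounded, the minimal regret is $\delta(\bar\lambda-\lambda)$, where $\lambda$ and $\bar\lambda$ are the worst-case and best-case growth rates. For unconstrained portfolios, we show that the counterstrategy of the power robust forward performance process has minimal regret if and only if the worst-case and best-case hedging demands coincide.
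\end{abstract}

\section{Introduction}

This paper is concerned with the performance of robust investment strategies in scenarios other than the worst one. Forward performance processes were introduced by Musiela and Zariphopoulou (see \cite{MZ}), represented through ergodic backward stochastic differential equations (BSDEs) in \cite{LZ}, and extended to model uncertainty in \cite{KOZ}. Li, Li and Liang \cite{LLL} combined these ideas in a stochastic factor model, where a scenario $u$ perturbs the drift of the Brownian motion. They obtained the power robust forward performance process
\begin{equation}\label{forward}
\frac{x^\delta}{\delta}e^{y(V_t)-\lambda t},\qquad \delta\in(0,1),
\end{equation}
and related the constant $\lambda$ to the risk-sensitive game with payoff
\[
\cJ(\pi,u)=\limsup_{T\uparrow\infty}\frac1T\ln E^u\big[(X^\pi_T)^\delta\big].
\]
The worst-case growth rate had been studied by duality in \cite{Knispel}.

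A distinctive feature of \cite{LLL} is that it supplies, besides a saddle point $(\pi^*,u^*)$, a nonanticipative \emph{counterstrategy} $\alpha^*$, which is proposed as the optimal response to each scenario. However, the hedging demand of a power investor depends on how the scenario will react to future noise, and a nonanticipative strategy does not know this. We therefore ask: \emph{can one strategy be a long-run best response to all scenarios, and if not, exactly how close can it come?}

We compare $\cJ(\alpha(u),u)$ with the rate $\Lambda(u)=\sup_p\cJ(p,u)$ of a benchmark investor who knows the model $u$ from the start. We treat both an investor who does not observe the scenario ($i=0$) and one who uses nonanticipative strategies ($i=1$). The model is that of \cite{LLL}, with a Lipschitz factor drift (Assumption \ref{ass}). It allows for incompleteness and for any closed convex portfolio set $\Pi$ containing the origin.

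Our first contribution is the exact answer (Theorem \ref{main}). We introduce ergodic BSDEs indexed by a H\"older exponent $r$, with ergodic constants $\lambda^i_r$, and set $\Phi_i(g)=\inf_r(\lambda^i_r+rg)$. There is a strategy $\hat\alpha$ such that, in every scenario,
\[
\cJ(\hat\alpha(u),u)\ge\lambda\qquad\text{and}\qquad\Lambda(u)\le\Phi_i\big(\cJ(\hat\alpha(u),u)\big),
\]
and no strategy improves on $\Phi_i(g)$ at any level $g>\lambda$. The minimal regret is thus $\Phi_i(\lambda)-\lambda$, and it is attained without any loss in the worst-case rate. It is positive unless $\lambda$ equals the best-case rate $\bar\lambda$.

The main difficulty is the lower bound, which must hold against every nonanticipative strategy. We let the market single out an event of typically exponentially small probability. On this event it steers the utilities of the two investors simultaneously, and once the event fails it switches to $u^*$. The steering uses Blackwell's approachability argument \cite{Blackwell}, and the switch is modelled on the punishment strategies of repeated and differential games \cite{BCR,Radner}. The upper bound rests on H\"older's inequality, whose use for risk-sensitive criteria is known from \cite{ACD,GR}, and on Cover's device of splitting the initial wealth \cite{Cover}.

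Our second contribution consists of explicit formulas. If $\Pi$ is unbounded and the scenario is observed, the minimal regret is $\delta(\bar\lambda-\lambda)$, and two funds, one pessimistic and one optimistic, attain the whole frontier. For one unconstrained stock whose Sharpe ratio ranges over $[0,b]$, the minimal regret is $\delta\bar\lambda$ with observation and $\frac14(1+\sqrt\delta)^2\bar\lambda$ without. Third, when $\Pi$ is a subspace, we compute the regret of $\alpha^*$ itself and determine when it is minimal.

Minimax regret goes back to Savage \cite{Savage}. Portfolio choice against a benchmark who knows the model parameters was studied in \cite{LSW}. For logarithmic growth, universal portfolios have zero long-run regret against constant rebalancing \cite{Cover} and in ergodic Markov models \cite{CSW}. For recent results with a fixed unknown drift, see \cite[Appendix C.2.4]{MAWG}, where the regret is at most logarithmic in the horizon. Our setting differs in that the criterion is risk-sensitive and all adapted scenarios are allowed. The scenarios in our lower bound are path dependent. To our knowledge, the exact regret for this setting has not been determined before.

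Section \ref{model} presents the model and a class of ergodic BSDEs. Section \ref{frontier} contains the main theorem and its proof, and Section \ref{examples} the explicit cases. Sections \ref{counter} and \ref{finite} give the connections with the robust forward performance process and with finite horizon problems. Section \ref{conclusion} concludes.

\section{The stochastic factor model with uncertainty and its regret problem}\label{model}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\mathbb P)$ satisfying the usual conditions. The factor $V$ and the wealth $X^\pi$ of a portfolio $\pi$, rescaled by the stock volatility as in \cite{LLL}, satisfy
\[
dV_t=\eta(V_t)dt+\kappa\,dW_t,\qquad dX^\pi_t=X^\pi_t\,\pi_t\cdot(\theta(V_t)dt+dW_t),
\]
with $V_0\in\R^d$ fixed and $X_0^\pi=1$. The following is in force throughout.

\begin{assumption}\label{ass}
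(H1) $\theta:\R^d\to\R^d$ is bounded and Lipschitz.

(H2) The constant matrix $\kappa$ is invertible, $\eta$ is Lipschitz, and $(\eta(v)-\eta(\bar v))\cdot(v-\bar v)\le-C_\eta|v-\bar v|^2$ for some $C_\eta>0$.

(H3) $\Pi\subset\R^d$ is closed and convex with $0\in\Pi$, the set $U\subset\R^d$ is nonempty, compact and convex, and $\delta\in(0,1)$.
\end{assumption}

Let $\tilde\Pi$ be the set of progressively measurable $\Pi$-valued processes $\pi$ such that $\int\pi\cdot dW$ is a BMO martingale on each bounded interval. Let $\cU$ be the set of progressively measurable $U$-valued processes, called scenarios. For a bounded progressively measurable process $s$, define $\mathbb P^s$ on each $\cF_t$ by the density $\mathcal E(\int s\cdot dW)_t$. We write $E^s$ for its expectation and $W^s=W-\int s\,dt$. Only finite horizons are used under these measures. Set
\[
M_T(\pi,u)=E^u\big[(X_T^\pi)^\delta\big],\quad \cJ(\pi,u)=\limsup_{T\uparrow\infty}\frac{\ln M_T(\pi,u)}T,\quad\Lambda(u)=\sup_{p\in\tilde\Pi}\cJ(p,u).
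\]

\begin{definition}
A strategy is a map $\alpha:\cU\to\tilde\Pi$ such that, for every $t>0$, $u_1=u_2$ a.e.\ on $[0,t]\times\Omega$ implies $\alpha(u_1)=\alpha(u_2)$ a.e.\ on $[0,t]\times\Omega$. We denote by $\cA_1$ the set of strategies and by $\cA_0\cong\tilde\Pi$ the set of those that do not depend on $u$.
\end{definition}

\begin{definition}
The regret and the frontier of a strategy $\alpha$ are
\[
R(\alpha)=\sup_{u\in\cU}\big[\Lambda(u)-\cJ(\alpha(u),u)\big],\qquad \Psi_\alpha(g)=\sup\{\Lambda(u):\cJ(\alpha(u),u)\le g\}.
\]
The minimal regrets are $R_i=\inf_{\alpha\in\cA_i}R(\alpha)$, $i=0,1$.
\end{definition}

Thus $\Psi_\alpha(g)$ is the best rate available in the scenarios in which $\alpha$ earns at most $g$.

\subsection{A class of ergodic BSDEs}

Write $\cL=\frac12\mathrm{Trace}(\kappa\kappa^\top\nabla^2)+\eta\cdot\nabla$, $\nk=\kappa^\top\nabla$ and $\jb v=\sqrt{1+|v|^2}$. The letter $C$ denotes constants that may change from line to line. By (H2),
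\begin{equation}\label{lyap}
\cL\jb v\le C-C_\eta\jb v .
\end{equation}
Given $c,N>0$, it follows that $(\cL+s\cdot\nk)e^{c\jb v}\le C-e^{c\jb v}$ for $|s|\le N$. Hence
\begin{equation}\label{moment}
\sup_{t\ge0}E^s\big[e^{c\jb{V_t}}\big]\le C(c,N)\qquad\text{for all processes $s$ with }|s|\le N.
\end{equation}

We call a driver $H:\R^d\times\R^d\to\R$ \emph{regular} if it is locally Lipschitz, $H(\cdot,0)$ is bounded, and
\begin{align*}
|H(v,z)-H(\bar v,z)|&\le C(1+|z|),\\
|H(v,z)-H(v,\bar z)|&\le C(1+|z|+|\bar z|)|z-\bar z|.
\end{align*}
The existence results in \cite{LLL,LZ} require $C_\eta$ to be large relative to the driver. Our drivers may have arbitrarily large constants, so we need the following version. Its proof combines the vanishing discount method (see \cite{FHT}) with the Ishii--Lions technique \cite{IL}, which was adapted to dissipative drifts in \cite{CLN}.

\begin{lemma}\label{ergodic}
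{\rm i)} For a regular driver $H$, there are a constant $K[H]$ and a function $\varphi\in C^2(\R^d)$, with bounded gradient and $\varphi(v)=o(|v|)$ at infinity, such that
\begin{equation}\label{pde}
\cL\varphi+H(v,\nk\varphi)=K[H].
\end{equation}
{\rm ii)} If $H_1\le H_2$ are regular, any two such solutions satisfy $K[H_1]\le K[H_2]$, with equality only if $\varphi_2-\varphi_1$ is constant. In particular, $K[H]$ and $\nk\varphi$ are unique.
\end{lemma}

By It\^o's formula, $(Y,Z,K)=(\varphi(V),\nk\varphi(V),K[H])$ is a Markovian solution of the ergodic BSDE $dY_t=(K-H(V_t,Z_t))dt+Z_t\cdot dW_t$.

\medskip
\begin{proof}
\emph{Step 1.} Let $\sigma^2>0$ be the least eigenvalue of $\kappa\kappa^\top$, and choose $C_1$ with $|H(v,\kappa^\top x)-H(\bar v,\kappa^\top x)|\le C_1(1+|x|)$. For functions $h$ of $\rho\ge0$, put $\mathcal Dh=2\sigma^2h'+(C_1-C_\eta\rho)h$. With $m=(C_1+1)/(2\sigma^2)$,
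\[
\mathcal De^{-m\rho}\le-e^{-m\rho},\qquad \mathcal D\frac1{1+\rho}\le\frac{C_1-C_\eta\rho}{1+\rho}.
\]
So $h=c_1e^{-m\rho}+(1+\rho)^{-1}$ satisfies $\mathcal Dh\le-C_\eta/2$ for large $c_1$. For large $c_2$, the function $\omega(\rho)=c_2\int_0^\rho h$ then satisfies
\begin{equation}\label{omega}
2\sigma^2\omega''-C_\eta\rho\,\omega'+C_1(1+\omega')\le-1 .
\end{equation}
It is increasing and concave, and it grows logarithmically.

\emph{Step 2.} Let $\tilde H$ be obtained from $H$ by projecting $z$ onto the ball of radius $\|\kappa\|\omega'(0)$. It is bounded, locally Lipschitz, and Lipschitz in $z$ uniformly in $v$. For $\beta>0$, the equation $\beta f=\cL f+\tilde H(v,\nk f)$ has a $C^2$ solution with $|\beta f|\le\sup|\tilde H|$. This follows by solving Dirichlet problems on large balls and using the maximum principle and interior estimates \cite{GT}. We claim that
\begin{equation}\label{modulus}
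f(v)-f(\bar v)\le\omega(|v-\bar v|).
\end{equation}

Otherwise, for small $\varepsilon>0$, the function $f(v)-f(\bar v)-\omega(|v-\bar v|)-\varepsilon\jb v-\varepsilon\jb{\bar v}$ has a positive maximum, at a point with $\rho=|v-\bar v|>0$. With $e=(v-\bar v)/\rho$, we have there
\[
\nabla f(v)=\omega'(\rho)e+\varepsilon\nabla\jb v,\qquad\nabla f(\bar v)=\omega'(\rho)e-\varepsilon\nabla\jb{\bar v}.
\]
Write $\kappa\kappa^\top=\sigma^2I+\Sigma\Sigma^\top$, and let $(e_j)$ be the standard basis. Summing the second order conditions in the directions $(\Sigma e_j,\Sigma e_j)$ and $(\sigma e_j,\sigma(I-2ee^\top)e_j)$ gives
\[
\mathrm{Trace}\big(\kappa\kappa^\top(\nabla^2f(v)-\nabla^2f(\bar v))\big)\le4\sigma^2\omega''(\rho)+C\varepsilon.
\]
We subtract the equations at $v$ and $\bar v$, and use (H2) and $\eta(v)\cdot\nabla\jb v\le|\eta(0)|$. This yields
\[
0<\beta(f(v)-f(\bar v))\le2\sigma^2\omega''-C_\eta\rho\,\omega'+C_1(1+\omega')+C\varepsilon,
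\]
which contradicts \eqref{omega} for small $\varepsilon$.

By \eqref{modulus}, $|\nabla f|\le\omega'(0)$, so the truncation is inactive. By interior estimates, $f-f(0)$ converges in $C^2_{loc}$ and $\beta f(0)$ converges, along a sequence $\beta\downarrow0$. The limits solve \eqref{pde}, and \eqref{modulus} gives the required bounds.

\emph{Step 3.} For ii), let $w=\varphi_2-\varphi_1$. There is a bounded vector field $b$ with $H_2(v,\nk\varphi_2)-H_2(v,\nk\varphi_1)=b\cdot\nabla w$, and so
\[
\cL w+b\cdot\nabla w\le K[H_2]-K[H_1].
\]
Suppose that the right side is nonpositive. By \eqref{lyap}, $(\cL+b\cdot\nabla)\jb v<0$ outside some closed ball. The function $w+\varepsilon\jb v$ tends to infinity, so it attains its minimum, necessarily in that ball. Letting $\varepsilon\downarrow0$, we see that $w$ attains its infimum. By the strong maximum principle $w$ is constant, and then $K[H_1]=K[H_2]$.
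\end{proof}

\medskip
We will use three consequences of uniqueness. First, $K[H+c]=K[H]+c$. Second, for $c>0$, the driver $cH(v,z/c)$ has the solution $(c\varphi,cK[H])$. Third, if $H(\cdot,0)$ is constant, then $K[H]$ is that constant and $\nk\varphi=0$.

Now let
\[
F(v,z,\pi,u)=-\tfrac12\delta(1-\delta)|\pi|^2+\delta\pi\cdot(\theta(v)+z+u)+z\cdot u+\tfrac12|z|^2,
\]
and define
\[
F_0(v,z,u)=\sup_{\pi\in\Pi}F(v,z,\pi,u),\qquad G=\inf_{u\in U}F_0,\qquad\bar G=\sup_{u\in U}F_0.
\]
The drivers $G$ and $\bar G$ are regular by Lemma \ref{drivers} below. We denote their solutions by $(y,\lambda)$ and $(\bar y,\bar\lambda)$, and put $z^*=\nk y$ and $\bar z=\nk\bar y$. The pair $(y,\lambda)$ is the one in \eqref{forward}.

By Steps 1 and 2 in the proof of \cite[Proposition 9]{LLL}, $F$ has a Borel saddle point in $(\pi,u)$. Evaluating it at $z^*(v)$ gives bounded Borel maps $\pi^*(v)\in\Pi$ and $u^*(v)\in U$ such that
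\begin{equation}\label{saddle}
F(v,z^*(v),\pi,u^*(v))\le G(v,z^*(v))\le F(v,z^*(v),\pi^*(v),u)
\end{equation}
for all $\pi\in\Pi$ and $u\in U$. We also write $\pi^*$ for the portfolio $\pi^*(V_t)$.

\section{The optimal frontier and the minimal regret}\label{frontier}

Set
\[
\bar r=1\ \text{ if $\Pi$ is bounded},\qquad\bar r=1-\delta\ \text{ if $\Pi$ is unbounded},
\]
and, for $s\in\R^d$,
\[
\psi(v,\pi,u,s)=\delta\big(\pi\cdot(\theta(v)+s)-\tfrac12|\pi|^2\big)-\tfrac12|s-u|^2 .
\]
This is the drift of $\delta\ln X^\pi+\ln(d\mathbb P^u/d\mathbb P^s)$ under $\mathbb P^s$, as in the usual game representation of risk-sensitive criteria \cite{FM}. For $0\le r<\bar r$ and $\xi=\delta(p-r\pi)+z$, define
\begin{equation}\label{fr}
\begin{aligned}
f_r(v,z,\pi,u,p)&=\max_{s\in\R^d}\big\{\psi(v,p,u,s)-r\psi(v,\pi,u,s)+z\cdot s\big\}\\
&=\delta(p-r\pi)\cdot\theta(v)-\frac\delta2\big(|p|^2-r|\pi|^2\big)+\xi\cdot u+\frac{|\xi|^2}{2(1-r)}.
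\end{aligned}
\end{equation}
The maximum is attained at $s=u+\xi/(1-r)$, and $f_0(v,z,\pi,u,p)=F(v,z,p,u)$. Finally, let
\[
F_r=\sup_{p\in\Pi}f_r,\qquad G^0_r=\inf_{\pi\in\Pi}\sup_{u\in U}F_r,\qquad G^1_r=\sup_{u\in U}\inf_{\pi\in\Pi}F_r.
\]
For $r=0$ this agrees with the earlier definition of $F_0$, and $G_0^0=G^1_0=\bar G$.

\begin{lemma}\label{drivers}
Let $0\le r<\bar r$. The constants below may depend on $r$.

{\rm i)} The supremum over $p$ is attained with $|p|\le C(1+|z|+|\pi|)$, and both infima over $\pi$ are attained with $|\pi|\le C(1+|z|)$. Moreover,
\begin{equation}\label{lip}
\begin{aligned}
&|F_r(v,z,\pi,u)-F_r(v',z',\pi,u)|\\
&\qquad\le C(1+|z|+|z'|+|\pi|)\big(|\theta(v)-\theta(v')|+|z-z'|\big).
\end{aligned}
\end{equation}

{\rm ii)} The drivers $G$, $G_r^0$ and $G^1_r$ are regular, and the constants $\lambda^i_r:=K[G^i_r]$ satisfy $\lambda^0_r\ge\lambda^1_r\ge(1-r)\bar\lambda$, with equalities for $r=0$.
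\end{lemma}

\begin{proof}
By \eqref{fr}, $f_r$ exceeds its value at $p=0$ by at most
\[
-\frac{\delta(1-\delta-r)}{2(1-r)}|p|^2+C|p|(1+|z|+|\pi|).
\]
Either $\Pi$ is bounded or $r<1-\delta$, so the bound on $p$ follows, and with it \eqref{lip}. Next, $F_r(v,z,0,u)\le C(1+|z|^2)$, while the choice $p=0$ gives $F_r\ge\frac{r\delta}2|\pi|^2-C(|z|+|\pi|)$. This proves the bound on $\pi$ for $r>0$, and for $r=0$ we take $\pi=0$. Regularity follows from these bounds, \eqref{lip} and (H1).

For fixed $s$, we have $\sup_p\psi(v,p,u,s)-r\psi(v,\pi,u,s)\ge(1-r)\sup_p\psi(v,p,u,s)$. Hence
\begin{equation}\label{lower}
F_r(v,(1-r)z,\pi,u)\ge(1-r)F_0(v,z,u).
\end{equation}
Since also $G^0_r\ge G^1_r$, Lemma \ref{ergodic} gives the last assertion.
\end{proof}

\medskip
Let $y^i_r$ be the solution of \eqref{pde} for $G^i_r$, and let $z^i_r=\nk y_r^i$. Define
\begin{equation}\label{Phi}
\Phi_i(g)=\inf_{0\le r<\bar r}\big(\lambda^i_r+rg\big),\qquad g\in\R.
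\end{equation}
This function is finite, concave, nondecreasing and $1$-Lipschitz. It equals $\bar\lambda$ for $g\ge\bar\lambda$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $i\in\{0,1\}$.

{\rm i)} There is $\hat\alpha\in\cA_i$ such that, for every $u\in\cU$,
\begin{equation}\label{guarantee}
\cJ(\hat\alpha(u),u)\ge\lambda,\qquad\Lambda(u)\le\Phi_i\big(\cJ(\hat\alpha(u),u)\big).
\end{equation}

{\rm ii)} For every $\alpha\in\cA_i$ and every $g>\lambda$, we have $\Psi_\alpha(g)\ge\Phi_i(g)=\Psi_{\hat\alpha}(g)$.

{\rm iii)} Every $\hat\alpha\in\cA_i$ satisfying \eqref{guarantee} has minimal regret, and
\begin{equation}\label{regret}
R_i=\Phi_i(\lambda)-\lambda=\inf_{0\le r<\bar r}\big(\lambda^i_r-(1-r)\lambda\big).
\end{equation}

{\rm iv)} We have $0\le R_1\le R_0\le\bar\lambda-\lambda$, and $R_1>0$ whenever $\bar\lambda>\lambda$.
\end{theorem}

Taking $g>\bar\lambda$ shows that $\bar\lambda=\sup_u\Lambda(u)$ is indeed the best-case rate. By iii) and iv), a strategy that is a long-run best response to all scenarios exists if and only if $\bar\lambda=\lambda$. We prove the theorem after treating the two players separately.

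\subsection{The strategies of the investor}

Let $\varphi\in C^2(\R^d)$ have bounded gradient, and let $p,\pi\in\tilde\Pi$ and $u\in\cU$. By It\^o's formula, $\Xi_t=\big((X_t^p)^\delta(X^\pi_t)^{-r\delta}e^{\varphi(V_t)}\big)^{1/(1-r)}$ satisfies
\begin{equation}\label{ito}
\begin{aligned}
\Xi_T=\Xi_0\,&\mathcal E\Big(\int\frac{\delta(p_t-r\pi_t)+\nk\varphi(V_t)}{1-r}\cdot dW_t^u\Big)_T\\
&\times\exp\Big(\int_0^T\frac{\cL\varphi(V_t)+f_r(V_t,\nk\varphi(V_t),\pi_t,u_t,p_t)}{1-r}\,dt\Big).
\end{aligned}
\end{equation}

By Lemma \ref{drivers} and measurable selection, there is a bounded Borel map $a^i_r(v,u)\in\Pi$, independent of $u$ if $i=0$, such that
\begin{equation}\label{select}
F_r\big(v,z^i_r(v),a^i_r(v,u),u\big)\le G^i_r(v,z^i_r(v))\qquad\text{for all }v,u.
\end{equation}
For $t_0\ge0$, define $\alpha^i_{r,t_0}\in\cA_i$ by $\alpha^i_{r,t_0}(u)_t=a^i_r(V_t,u_t)1_{\{t\ge t_0\}}$.

\begin{proposition}\label{investor}
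Let $0\le r<\bar r$, $t_0\ge0$ and $\varepsilon>0$. There is a constant $C$ such that, for all $T\ge0$, $u\in\cU$ and $p\in\tilde\Pi$,
\begin{align}
M_T(\pi^*,u)&\ge C^{-1}e^{(\lambda-\varepsilon)T},\label{floor}\\
M_T(p,u)&\le Ce^{(\lambda^i_r+\varepsilon)T}M_T\big(\alpha^i_{r,t_0}(u),u\big)^r.\label{holder}
\end{align}
\end{proposition}

\begin{proof}
Take $\varphi=y-\varepsilon'\jb v$, which is bounded above. By \eqref{lyap} and \eqref{saddle}, for small $\varepsilon'>0$,
\[
\cL\varphi+F(v,\nk\varphi,\pi^*(v),u)\ge\lambda-\varepsilon.
\]
We use \eqref{ito} with $r=0$ and $p=\pi^*$. The stochastic exponential has a bounded integrand, so it is a martingale, and \eqref{floor} follows.

Next take $\varphi=y^i_r+\varepsilon'\jb v$, which is bounded below, and $\pi=\alpha^i_{r,t_0}(u)$. By \eqref{lyap}, \eqref{lip} and \eqref{select}, for small $\varepsilon'$ the expression $\cL\varphi+f_r$ in \eqref{ito} is at most $\lambda^i_r+\varepsilon$ when $t\ge t_0$. It is bounded above when $t<t_0$, because $\cL y^i_r$ is bounded. The stochastic exponential is a supermartingale, so
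\[
E^u\Big[\big((X_T^p)^\delta(X_T^\pi)^{-r\delta}\big)^{\frac1{1-r}}\Big]^{1-r}\le Ce^{(\lambda^i_r+\varepsilon)T}.
\]
H\"older's inequality now gives \eqref{holder}.
\end{proof}

\subsection{The scenarios of the market}

\begin{proposition}\label{market}
Let $i\in\{0,1\}$, $g\ge\lambda$ and $\varepsilon>0$. There is a constant $C$ with the following property. For every $\alpha\in\cA_i$, there are $u\in\cU$ and a bounded $p\in\tilde\Pi$ such that, for all $T\ge0$,
\[
M_T(\alpha(u),u)\le Ce^{(g+\varepsilon)T},\qquad M_T(p,u)\ge C^{-1}e^{(\Phi_i(g)-\varepsilon)T}.
\]
\end{proposition}

\begin{proof}
Put $\ell=\Phi_i(g)-\varepsilon$. It suffices to prove the bounds with $3\varepsilon$ in place of $\varepsilon$. No constant below depends on $\alpha$.

A \emph{mode} consists of a number $N>0$, a function $\varphi\in C^2(\R^d)$ with bounded gradient, and a bounded Borel map
\[
(\mathsf u,\mathsf p,\mathsf s):\R^d\times\{\pi\in\Pi:|\pi|\le N\}\to U\times\Pi\times\R^d.
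\]
We require that $\mathsf u$ does not depend on $\pi$ if $i=1$, and that
\begin{equation}\label{N}
4|\theta(v)+\mathsf s(v,0)|\le N\qquad\text{for all }v.
\end{equation}
The payoff of the mode is the bounded $\R^2$-valued function
\[
\Gamma(v,\pi)=\big(\psi(v,\mathsf p,\mathsf u,\mathsf s)-\ell,\ g-\psi(v,\pi,\mathsf u,\mathsf s)\big),
\]
where $\mathsf u,\mathsf p,\mathsf s$ are evaluated at $(v,\pi)$. We say that the mode \emph{serves} $w\in\R^2$ if
\begin{equation}\label{serve}
\inf_{v,\pi}\big\{w\cdot\Gamma+\cL\varphi+\mathsf s\cdot\nk\varphi\big\}>0.
\end{equation}

\emph{Step 1.} We show that every nonzero $w\in[0,\infty)^2$ is served by some mode. Since $\varphi$ can be rescaled, only the direction of $w$ matters. In each case the maps are defined for all $\pi\in\Pi$ and bounded by $C(1+|\pi|)$, so $N$ can be chosen afterwards to satisfy \eqref{N}.

(a) Let $w=(1,r)$ with $r<\bar r$, and take $\varphi=y^i_r$. If $i=0$, let $\mathsf u(v,\pi)$ maximize $F_r(v,z^i_r(v),\pi,\cdot)$. If $i=1$, let $\mathsf u(v)$ maximize $\inf_\pi F_r(v,z^i_r(v),\pi,\cdot)$. In both cases,
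\[
F_r(v,z^i_r(v),\pi,\mathsf u)\ge G^i_r(v,z_r^i(v))\qquad\text{for all }\pi\in\Pi.
\]
Let $\mathsf p$ and $\mathsf s$ be Borel maximizers in the definitions of $F_r$ and $f_r$. The infimum in \eqref{serve} is then at least $\lambda^i_r+rg-\ell\ge\varepsilon$.

(b) Let $w=(1,\bar r)$. For every mode, $\psi(v,\mathsf p,\mathsf u,\mathsf s)\le F_0(v,0,\mathsf u)$. So $\Gamma_1\le C_0$, with $C_0>0$ independent of the mode. Take the mode from (a) for some $r\in(0,\bar r)$, and multiply $\varphi$ by $\bar r/r$. Since
\[
w\cdot\Gamma=\frac{\bar r}r(\Gamma_1+r\Gamma_2)-\Big(\frac{\bar r}r-1\Big)\Gamma_1,
\]
the infimum in \eqref{serve} is at least $\varepsilon-(\bar r/r-1)C_0$. This is positive for $r$ close to $\bar r$.

(c) Let $w_2>\bar rw_1$. Take $\varphi=0$ and $\mathsf u$ constant, and put $q=q_0(1+|\pi|)$ with $q_0\ge1$. If $\Pi$ is unbounded, it contains a ray $[0,\infty)e$ with $|e|=1$, and we take $\mathsf p=\mathsf s=qe$. If $\Pi$ is bounded, we take $\mathsf p=0$ and $\mathsf s=qe$ for any unit vector $e$. In both cases,
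\[
\psi(v,\mathsf p,\mathsf u,\mathsf s)\ge-\tfrac12\bar rq^2-Cq,\qquad\psi(v,\pi,\mathsf u,\mathsf s)\le-\tfrac12q^2+Cq(1+|\pi|).
\]
Thus $w\cdot\Gamma\ge q^2\big(\frac12(w_2-\bar rw_1)-C/q_0\big)$, and \eqref{serve} holds for large $q_0$.

As $\Gamma$ is bounded, each mode serves an open set. By compactness, we can fix a finite list of modes such that every unit vector in $[0,\infty)^2$ is served by one of them.

\emph{Step 2.} Let $T_n=n^2$, and let $c\ge1$ be a constant to be chosen in Step 3. We construct processes $u,\pi,\hat\pi,p,s$ successively on the blocks $[T_n,T_{n+1})$, together with $\cF_{T_n}$-measurable vectors $Q_n\in[0,\infty)^2$, starting from $Q_0=0$. We write $\check\pi=\pi-\hat\pi$ and
\[
\nu=\min\big\{n:\ |Q_n|>\varepsilon(T_n+c)\ \text{ or }\ X^{\check\pi}_{T_n}>16\big\}\in\{1,2,\dots,\infty\}.
\]
On $\{\nu>n\}$, we use on the $n$th block the first mode of the list that serves $Q_n/|Q_n|$, or simply the first mode if $Q_n=0$. We set
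\[
\hat\pi_t=\pi_t1_{\{|\pi_t|\le N\}},\qquad(u_t,p_t,s_t)=(\mathsf u,\mathsf p,\mathsf s)(V_t,\hat\pi_t).
\]
On $\{\nu\le n\}$, we set $\hat\pi_t=\pi_t$, $u_t=s_t=u^*(V_t)$ and $p_t=0$.

Here $\pi=\alpha(u)$, and the definition is not circular. If $i=0$, $\pi$ is given in advance. If $i=1$, the values of $u$ on the $n$th block do not involve those of $\pi$ on that block. So $u$ is determined on $[0,T_{n+1})$ first. Applying $\alpha$ to any extension of it determines $\pi$ on $[0,T_{n+1})$, consistently with the earlier blocks, and then $\hat\pi$, $p$ and $s$ follow.

To define $Q_{n+1}$, let
\[
A_t=\delta\ln X^p_t+\ln\frac{d\mathbb P^u}{d\mathbb P^s}\Big|_{\cF_t},\qquad B_t=\delta\ln X^{\hat\pi}_t+\ln\frac{d\mathbb P^u}{d\mathbb P^s}\Big|_{\cF_t},
\]
and $S_t=(A_t-\ell t,\ gt-B_t)$. With the positive part taken in each coordinate, set
\[
D_n=1_{\{\nu>n\}}(S_{T_{n+1}}-S_{T_n}),\qquad Q_{n+1}=(Q_n-D_n)^+.
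\]
The processes $p$ and $s$ are bounded. Since $Q_n\ge-\sum_{k<n}D_k$, on $\{\nu>n\}$ we have
\begin{equation}\label{tube}
A_{T_n}\ge(\ell-\varepsilon)T_n-\varepsilon c,\qquad B_{T_n}\le(g+\varepsilon)T_n+\varepsilon c.
\end{equation}

\emph{Step 3.} We show that, for large $c$,
\begin{equation}\label{survive}
\mathbb P^s(\nu>n)\ge\tfrac12\qquad\text{for all }n.
\end{equation}
On $\{\nu>n\}$, $D_n$ is the sum of $\int_{T_n}^{T_{n+1}}\Gamma(V_t,\hat\pi_t)dt$ and an integral of a bounded process against $W^s$. Therefore $E^s|D_n|^2\le C(n+1)^2$ and, by Minkowski's inequality, $E^s|Q_n|^2\le Cn^4$. By \eqref{serve} and It\^o's formula for $\varphi(V)$,
\[
E^s[Q_n\cdot D_n\,|\,\cF_{T_n}]\ge-C|Q_n|\,E^s\big[\jb{V_{T_n}}+\jb{V_{T_{n+1}}}\,\big|\,\cF_{T_n}\big].
\]
As $|Q_{n+1}|\le|Q_n-D_n|$, we obtain
\[
E^s\big[|Q_{n+1}|^2\,\big|\,\cF_{T_n}\big]\le|Q_n|^2+E^s[\zeta_n\,|\,\cF_{T_n}],
\]
where $\zeta_n=|D_n|^2+2C|Q_n|(\jb{V_{T_n}}+\jb{V_{T_{n+1}}})$. By \eqref{moment} and the Cauchy--Schwarz inequality, $E^s\zeta_n\le C(n+1)^2$, with $C$ independent of $c$. For fixed $n$, the sequence
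\[
\frac{|Q_k|^2}{(T_k+c)^2}+E^s\Big[\sum_{j=k}^{n-1}\frac{\zeta_j}{(T_{j+1}+c)^2}\,\Big|\,\cF_{T_k}\Big],\qquad 0\le k\le n,
\]
is a nonnegative supermartingale. Hence
\[
\mathbb P^s\Big(\max_{k\le n}\frac{|Q_k|}{T_k+c}>\varepsilon\Big)\le\frac C{\varepsilon^2}\sum_{j\ge1}\frac{j^2}{(j^2+c)^2}.
\]
We fix $c$ so large that the right side is at most $1/4$.

Where $\check\pi_t\ne0$, we have $\hat\pi_t=0$ and, by \eqref{N}, $|\check\pi_t|>4|\theta(V_t)+s_t|$. The relative drift of $(X^{\check\pi})^{1/2}$ under $\mathbb P^s$ is thus
\[
\tfrac12\check\pi_t\cdot(\theta(V_t)+s_t)-\tfrac18|\check\pi_t|^2\le0.
\]
So $(X^{\check\pi})^{1/2}$ is a supermartingale, and $\mathbb P^s(\max_{k\le n}X^{\check\pi}_{T_k}>16)\le1/4$. This proves \eqref{survive}.

\emph{Step 4.} Let $T\in[T_n,T_{n+1})$, so that $n\le\sqrt T$ and $T-T_n\le2\sqrt T+1$. By \eqref{tube} and \eqref{survive},
\[
M_{T_n}(p,u)=E^s\big[e^{A_{T_n}}\big]\ge C^{-1}e^{(\ell-\varepsilon)T_n}.
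\]
Since $p$ is bounded, $M_T(p,u)\ge e^{-C(T-T_n)}M_{T_n}(p,u)$. Therefore $M_T(p,u)\ge C^{-1}e^{(\ell-2\varepsilon)T}$, which is the required lower bound.

For the upper bound, let $y^+=y+\varepsilon'\jb v$, which is bounded below. By \eqref{lyap}, \eqref{saddle} and \eqref{lip}, for small $\varepsilon'>0$,
\[
\cL y^++F_0(v,\nk y^+,u^*(v))\le\lambda+\varepsilon,\qquad\cL y^++\bar G(v,\nk y^+)\le C.
\]
Put $\Xi_t=(X_t^\pi)^\delta e^{y^+(V_t)}$. By \eqref{ito} with $r=0$, the process $e^{-Ct}\Xi_t$ is a $\mathbb P^u$-supermartingale. So is $1_{\{\nu=k\}}e^{-(\lambda+\varepsilon)t}\Xi_t$ for $t\ge T_k$.

The processes $\hat\pi$ and $\check\pi$ have disjoint supports, so $X^\pi=X^{\hat\pi}X^{\check\pi}$. By \eqref{tube} and \eqref{moment},
\[
E^u\big[\Xi_{T_k}1_{\{\nu>k\}}\big]=E^s\big[e^{B_{T_k}}(X^{\check\pi}_{T_k})^\delta e^{y^+(V_{T_k})}1_{\{\nu>k\}}\big]\le Ce^{(g+\varepsilon)T_k}.
\]
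For $1\le k\le n$, the two supermartingale properties and $g\ge\lambda$ now give
\begin{align*}
E^u\big[\Xi_T1_{\{\nu=k\}}\big]&\le e^{(\lambda+\varepsilon)(T-T_k)+C(T_k-T_{k-1})}E^u\big[\Xi_{T_{k-1}}1_{\{\nu>k-1\}}\big]\\
&\le Ce^{(g+\varepsilon)T+C\sqrt T}.
\end{align*}
The first property alone gives the same bound for $E^u[\Xi_T1_{\{\nu>n\}}]$. Summing these $n+1$ terms, we obtain $M_T(\pi,u)\le CE^u[\Xi_T]\le Ce^{(g+2\varepsilon)T}$.
\end{proof}

\medskip
We can now combine the two sides.

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1.} Choose a sequence $(r_k)_{k\ge1}$ in $[0,\bar r)$ such that $\Phi_i(g)=\inf_k(\lambda^i_{r_k}+r_kg)$ for all rational $g$. Both sides are $1$-Lipschitz, so this holds for all $g$. Put $\pi^0=\pi^*$ and $\pi^k=\alpha^i_{r_k,k}(u)$ for $k\ge1$, and define
\[
\hat X=\sum_{k\ge0}2^{-k-1}X^{\pi^k},\qquad\hat\alpha(u)=\frac1{\hat X}\sum_{k\ge0}2^{-k-1}X^{\pi^k}\pi^k.
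\]
On a bounded interval only finitely many $\pi^k$ are nonzero, so $\hat\alpha(u)$ is bounded there and takes values in $\Pi$. Thus $\hat\alpha\in\cA_i$, and its wealth is $\hat X$. In particular, $\cJ(\hat\alpha(u),u)\ge\cJ(\pi^k,u)$ for each $k$. By Proposition \ref{investor}, $\cJ(\pi^0,u)\ge\lambda$ and $\Lambda(u)\le\lambda^i_{r_k}+r_k\cJ(\pi^k,u)$ for $k\ge1$. This proves i).

\emph{Step 2.} By i), $\Psi_{\hat\alpha}\le\Phi_i$. For $g>\lambda$ and small $\varepsilon$, Proposition \ref{market} at the level $g-\varepsilon$ gives $\Psi_\alpha(g)\ge\Phi_i(g-\varepsilon)-\varepsilon$. This proves ii).

Since $\Phi_i(g)-g$ is nonincreasing, \eqref{guarantee} implies $R(\hat\alpha)\le\Phi_i(\lambda)-\lambda$. Proposition \ref{market} with $g=\lambda$ gives $R(\alpha)\ge\Phi_i(\lambda)-\lambda$ for every $\alpha\in\cA_i$. This proves iii).

\emph{Step 3.} By Lemma \ref{drivers},
\begin{equation}\label{gap}
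\lambda^0_r-(1-r)\lambda\ge\lambda^1_r-(1-r)\lambda\ge(1-r)(\bar\lambda-\lambda)\ge0,
\end{equation}
and the first two inequalities are equalities at $r=0$. This gives the inequalities in iv). It also gives the last claim when $\Pi$ is unbounded, since then $1-r>\delta$.

Let $\Pi$ be bounded and $\bar\lambda>\lambda$. Then $\Pi\ne\{0\}$, since otherwise $G(\cdot,0)=\bar G(\cdot,0)=0$ and $\lambda=\bar\lambda=0$. For any $(z,\pi)$, some $p\in\Pi$ gives $|\xi|\ge c_0:=\frac\delta2\mathrm{diam}\,\Pi$ in \eqref{fr}. Hence $G^1_r\ge c_0^2/(4(1-r))-C$, with $C$ independent of $r$. By Lemma \ref{ergodic}, $\lambda^1_r\to\infty$ as $r\uparrow1$. Together with \eqref{gap}, this shows that $R_1>0$.
\end{proof}

\section{Examples}\label{examples}

Both examples use the following identity, obtained by expanding \eqref{fr} around $p=\pi$:
\begin{equation}\label{expand}
\begin{aligned}
f_r(v,(1-r)z,\pi,u,p)={}&(1-r)F(v,z,\pi,u)-\frac{\delta(1-\delta-r)}{2(1-r)}|p-\pi|^2\\
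&+\delta(p-\pi)\cdot\big(\theta(v)+z+u-(1-\delta)\pi\big).
\end{aligned}
\end{equation}

\subsection{Market model I}

Suppose that $\Pi$ is unbounded. This covers incomplete markets without constraints, as well as cone constraints. Define the \emph{optimistic counterstrategy} by
\[
\bar\alpha(u)_t=\Proj_\Pi\Big(\frac{\theta(V_t)+\bar z(V_t)+u_t}{1-\delta}\Big).
\]

\begin{proposition}\label{unbounded}
If $\Pi$ is unbounded, then
\[
\Phi_1(g)=\min\big\{\bar\lambda,\ \delta\bar\lambda+(1-\delta)g\big\},\qquad R_1=\delta(\bar\lambda-\lambda).
\]
The strategy that puts half of the initial wealth in $\pi^*$ and half in $\bar\alpha$, without later transfers, satisfies \eqref{guarantee} for $i=1$.
\end{proposition}

\begin{proof}
Let $r<1-\delta$ and $\pi=\Proj_\Pi\big(\frac{\theta(v)+z+u}{1-\delta}\big)$, which maximizes $F(v,z,\cdot,u)$. The last two terms of \eqref{expand} are then nonpositive for all $p\in\Pi$, so equality holds in \eqref{lower}. Thus $G^1_r(v,(1-r)z)=(1-r)\bar G(v,z)$. It follows that $\lambda^1_r=(1-r)\bar\lambda$ and $z^1_r=(1-r)\bar z$, and we may take $\alpha^1_{r,0}=\bar\alpha$ for every $r$. The claims follow from \eqref{Phi}, \eqref{regret} and Proposition \ref{investor}.
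\end{proof}

\medskip
Equivalently, this two-fund strategy earns in every scenario at least
\[
\max\Big\{\lambda,\ \bar\lambda-\frac{\bar\lambda-\Lambda(u)}{1-\delta}\Big\}.
\]
The optimal guarantee depends on the factor dynamics and on the sets $\Pi$ and $U$ only through $\lambda$ and $\bar\lambda$.

\subsection{Market model II}

Suppose that $\Pi$ is a nonzero linear subspace, with orthogonal projection $P$. We parameterize $r\in[0,1-\delta)$ by
\[
k=\frac r{1-\delta-r}\in[0,\infty),\qquad\text{so that}\qquad1-r=\frac{1+\delta k}{1+k}.
\]
With $x=P(\theta(v)+z+u)-(1-\delta)\pi$, we have $F=F_0-\frac\delta{2(1-\delta)}|x|^2$. Maximizing \eqref{expand} over $p$ therefore gives
\begin{equation}\label{subspace}
F_r(v,(1-r)z,\pi,u)=(1-r)\Big(F_0(v,z,u)+\frac{\delta k}{2(1-\delta)}|x|^2\Big).
\end{equation}

\begin{proposition}\label{blind}
{\rm i)} Let $\Pi$ be a nonzero subspace, and let $\varrho$ be the radius of the smallest ball in $\Pi$ containing $PU$. Then
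\[
\sqrt{R_1}\le\sqrt{R_0}\le\sqrt{R_1}+\varrho\sqrt{\delta/2}.
\]

{\rm ii)} Let $d=1$ and $\Pi=\R$, let $\theta$ be constant, and let $\theta+U=[0,b]$ with $b>0$. Then $\lambda=0$, $\bar\lambda=\frac{\delta b^2}{2(1-\delta)}$, and
\[
R_1=\delta\bar\lambda\ <\ R_0=\Big(\frac{1+\sqrt\delta}2\Big)^2\bar\lambda\ <\ R(\pi^*)=\bar\lambda.
\]
The regret $R_0$ is attained by keeping half of the initial wealth in the bond and running the constant portfolio $b/(2(1-\sqrt\delta))$ with the other half.
\end{proposition}

\begin{proof}
i) In \eqref{subspace}, take $(1-\delta)\pi=P(\theta(v)+z)+c$, where $c$ is the center of the ball. With $\gamma=\frac{\delta\varrho^2}{2(1-\delta)}$, Lemma \ref{ergodic} gives $\lambda^0_r\le(1-r)(\bar\lambda+k\gamma)$. For $k>0$ we have $1-r\le\delta+(1-\delta)/k$, so
\[
R_0\le\inf_{k>0}\Big(\delta+\frac{1-\delta}k\Big)(\bar\lambda-\lambda+k\gamma)=\Big(\sqrt{\delta(\bar\lambda-\lambda)}+\sqrt{(1-\delta)\gamma}\Big)^2.
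\]

ii) The drivers do not depend on $v$, so their ergodic constants are their values at $z=0$. This gives $\lambda$ and $\bar\lambda$. It also gives $\pi^*=0$, and so $R(\pi^*)=\bar\lambda$. Writing $(1-\delta)\pi=bc$ in \eqref{subspace}, we find
\[
\lambda^0_r=(1-r)\bar\lambda\,\min_{c\in\R}\max\big\{kc^2,\ 1+k(1-c)^2\big\}.
\]
The minimum equals $1$ for $k\le1$. For $k\ge1$ it equals $(1+k)^2/(4k)$ and is attained at $c=(1+k)/(2k)$. Since $1-r$ decreases in $k$,
\[
R_0=\bar\lambda\,\min_{k\ge1}\frac{(1+\delta k)(1+k)}{4k}=\frac{(1+\sqrt\delta)^2}4\,\bar\lambda.
\]
The minimizer is $k=\delta^{-1/2}$, for which $\pi=b/(2(1-\sqrt\delta))$. The two-fund portfolio has $\cJ\ge0$. By \eqref{holder}, it satisfies $\Lambda(u)\le\lambda^0_r+r\cJ\le R_0+\cJ$ in every scenario.
\end{proof}

\begin{remark}
Let $d=1$, $\Pi=\R$ and $U=[-\varrho,\varrho]$, with a constant $\theta>\varrho$. Then $R_1=2\delta^2\theta\varrho/(1-\delta)$, and Proposition \ref{blind} shows that $R_0/R_1\to1$ as $\varrho\downarrow0$. In this model the regret is of first order in the uncertainty, and observing the scenario does not reduce its leading term.
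\end{remark}

\section{Connection with the robust forward performance process}\label{counter}

The counterstrategy associated with \eqref{forward} in \cite{LLL} is
\[
\alpha^*(u)_t=a^*(V_t,u_t),\qquad a^*(v,u)=\Proj_\Pi\Big(\frac{\theta(v)+z^*(v)+u}{1-\delta}\Big).
\]
It differs from $\bar\alpha$ only in its hedging demand. We next compute its regret.

\begin{proposition}\label{star}
Let $\Pi$ be a nonzero subspace. For $k\ge0$, let $\mu(k)=K[H_k]$, where
\[
H_k(v,z)=\bar G(v,z)+\frac{\delta k}{2(1-\delta)}\big|P(z-z^*(v))\big|^2.
\]
Then
\begin{equation}\label{Rstar}
R(\alpha^*)=\inf_{k\ge0}\frac{1+\delta k}{1+k}\big(\mu(k)-\lambda\big).
\end{equation}
Moreover, $R(\alpha^*)=R_1$ if and only if $Pz^*\equiv P\bar z$.
\end{proposition}

\begin{proof}
\emph{Step 1.} The driver $H_k$ is regular because $z^*$ is bounded and $C^1$. Let
\[
G^*_r(v,z)=\sup_{u\in U}F_r(v,z,a^*(v,u),u).
\]
By \eqref{subspace}, $G^*_r(v,(1-r)z)=(1-r)H_k(v,z)$, so $\lambda^*_r:=K[G^*_r]=(1-r)\mu(k)$.

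The second inequality in \eqref{saddle} holds with $a^*(v,u)$ in place of $\pi^*(v)$. Also, \eqref{select} holds for $a^*$ and the solution associated with $G_r^*$. So the proof of Proposition \ref{investor} gives $\cJ(\alpha^*(u),u)\ge\lambda$ and $\Lambda(u)\le\lambda^*_r+r\cJ(\alpha^*(u),u)$. This proves ``$\le$'' in \eqref{Rstar}.

For the converse, we repeat the proof of Proposition \ref{market} with $i=1$ and $\alpha=\alpha^*$, using only modes with $N\ge\sup|a^*|$. Then $\hat\pi_t=a^*(V_t,\mathsf u(V_t))$ before $T_\nu$, so \eqref{serve} is needed only at $\pi=a^*(v,\mathsf u(v))$. In case (a) we may therefore take for $\varphi$ the solution associated with $G^*_r$, and for $\mathsf u(v)$ a maximizer in $G^*_r(v,\nk\varphi(v))$. The rest of the proof is unchanged, with $\inf_r(\lambda_r^*+rg)$ in place of $\Phi_1(g)$. Taking $g=\lambda$ proves ``$\ge$''.

\emph{Step 2.} If $Pz^*\equiv P\bar z$, then $\bar y$ solves \eqref{pde} for every $H_k$. So $\mu\equiv\bar\lambda$ and $R(\alpha^*)=\delta(\bar\lambda-\lambda)=R_1$.

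Suppose that $Pz^*\not\equiv P\bar z$. By Lemma \ref{ergodic} ii), $\lambda<\bar\lambda$, and $\mu$ is nondecreasing with $\mu(0)=\bar\lambda$. Also $\mu(1)>\bar\lambda$. Otherwise $\bar y$ would solve \eqref{pde} for both $\bar G$ and $H_1$ with the same constant, which forces $Pz^*\equiv P\bar z$. Treating $k\le1$ and $k\ge1$ separately in \eqref{Rstar}, we get
\[
R(\alpha^*)\ge\min\Big\{\frac{1+\delta}2(\bar\lambda-\lambda),\ \delta(\mu(1)-\lambda)\Big\}>\delta(\bar\lambda-\lambda),
\]
which completes the proof.
\end{proof}

\medskip
For example, let $d=1$ and $\Pi=\R$, and suppose that $-\theta(v)\in U$ for all $v$. This is the regime of large uncertainty considered in \cite[Section 4.1]{LLL}. Then $G(\cdot,0)=0$, so $z^*\equiv0$. If $\max_{u\in U}|\theta(v)+u|$ is not constant, then $\bar z\not\equiv0$, and the regret of $\alpha^*$ is not minimal.

\begin{remark}
The first equality in \cite[(18)]{LLL} asks that $\alpha^*(u)$ maximize the expected forward utility under every scenario. For any $\Pi$, this fails when $\bar\lambda>\lambda$. Indeed, Theorem \ref{main} iv) and Proposition \ref{market} provide $u$ and a bounded $p$ for which $M_T(p,u)/M_T(\alpha^*(u),u)$ grows exponentially.

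The factor $e^{y(V_T)}$ does not alter the exponential rate of a bounded portfolio. To see this, let $h\in(0,1)$. H\"older's inequality gives
\[
E^u\big[X_T^\delta e^{y(V_T)}\big]\le E^u\big[X_T^\delta\big]^{1-h}E^u\big[X_T^\delta e^{y(V_T)/h}\big]^h.
\]
By \eqref{moment} and the Cauchy--Schwarz inequality, the last factor is at most $C_he^{ChT}$, with $C$ independent of $h$. The reverse comparison is obtained in the same way, and we let $h\downarrow0$.

The representation \eqref{forward} uses only the inequality in \cite[(18)]{LLL} and is not affected.
\end{remark}

\section{Connection with relative regret for long time horizons}\label{finite}

One may ask whether the regret is caused by not knowing the horizon. For $T>0$, define
\[
R_{i,T}=\inf_{\alpha\in\cA_i}\ \sup_{u\in\cU}\ \ln\frac{\sup_{p\in\tilde\Pi}M_T(p,u)}{M_T(\alpha(u),u)}.
\]
Then $e^{-R_{i,T}}$ is the best fraction of the benchmark's expected utility that can be guaranteed by strategies designed for the horizon $T$.

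\begin{proposition}
For $i=0,1$, we have $\lim_{T\uparrow\infty}R_{i,T}/T=R_i$.
\end{proposition}

\begin{proof}
Let $\alpha$ split the initial wealth equally between $\pi^*$ and $\alpha^i_{r,0}$. By \eqref{holder} and then \eqref{floor},
\[
\frac{M_T(p,u)}{M_T(\alpha(u),u)}\le Ce^{(\lambda^i_r+\varepsilon)T}M_T(\alpha(u),u)^{r-1}\le Ce^{(\lambda^i_r-(1-r)\lambda+2\varepsilon)T},
\]
uniformly in $u$ and $p$. By \eqref{regret}, $\limsup R_{i,T}/T\le R_i$. The constant in Proposition \ref{market} does not depend on $\alpha$, so the choice $g=\lambda$ gives $R_{i,T}\ge(R_i-2\varepsilon)T-C$.
\end{proof}

\section{Conclusion}\label{conclusion}

For power utility with $\delta\in(0,1)$, we have determined how closely an investor in a stochastic factor model can track the optimal growth rate of an arbitrary adapted scenario. The answer is represented by ergodic BSDEs, with or without observation of the scenario, and it is attained without lowering the worst-case growth rate. Two questions are not treated here. The first is the case $\delta<0$. The second is the regret against smaller classes of scenarios, such as Markovian ones, for which our upper bounds remain valid but our lower bounds need not.

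\end{document}
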